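# First order conditions for nonsmooth discretized optimal control problems at points of nondifferentiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns discretized optimal control problems with state equation $Ay+\lambda D\max(0,y)=Nu$ and an upper bound on the control. Chen proved that the Karush–Kuhn–Tucker conditions characterize local optimality wherever a certain matrix has rank zero. We find the weakest condition under which this characterization holds for all targets. We then give linear multiplier systems of polynomial size that are necessary and sufficient for local optimality, with no constraint qualification, in three cases: the rank is at most one; the rank is at most two and $A$ is a Stieltjes matrix; or the rank is arbitrary, $A$ is a tridiagonal Stieltjes matrix, and each control acts with positive weight on its own node. One step beyond each case, deciding local optimality is co-NP-complete: for rank two, for rank three with a Stieltjes matrix, and for the five-point Laplacian with distributed control. For the last problem, no linear multiplier system of polynomial size characterizes local optimality at all points.

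**Key words.** optimal control, first order condition, nonsmooth, discrete maximum principle, computational complexity

**AMS subject classifications.** 49K20, 49M25, 90C46, 90C60

## 1. Introduction

Our starting point is the distributed optimal control problem

$$
\begin{aligned}
&\text{minimize}\quad \tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u-u_d\|_{L^2(\Omega)}^2\\
&\text{subject to}\quad -\triangle y+\lambda\max(0,y)=u,\ \ u\le q\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,
\end{aligned}\tag{1.1}
$$

where $\Omega\subset R^d$, $d\le3$, and $\alpha,\lambda>0$. Finite differences, or finite elements with mass lumping, turn it into

$$
\begin{aligned}
&\text{minimize}\quad \tfrac12(y-y_d)^TH(y-y_d)+\tfrac\alpha2(u-u_d)^TM(u-u_d)\\
&\text{subject to}\quad Ay+\lambda D\max(0,y)=Nu,\qquad u\le b .
\end{aligned}\tag{1.2}
$$

Here $y\in R^n$ and $u\in R^m$. The matrices $H,M,A,D$ are symmetric positive definite, and $D$ is diagonal. We call $(y_d,u_d)$ the *target*. The state equation has a unique solution $y(u)$, and $\theta(u)$ denotes the objective value at $(y(u),u)$. The matrix $A$ is a *Stieltjes matrix* if, in addition, its off-diagonal entries are nonpositive. This is the case for the standard difference Laplacian.

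Fix $u^*\le b$ and let $y^*=y(u^*)$. Put

$$
\mathcal K=\{i\mid y_i^*=0\},\qquad \mathcal A=\{j\mid u_j^*=b_j\},\qquad \mathcal I=\{j\mid u_j^*<b_j\}.
$$

Let $E$ be the diagonal matrix with $E_{ii}=1$ if $y_i^*>0$ and $E_{ii}=0$ otherwise, and set

$$
\Lambda=\lambda D,\quad B=A+\Lambda E,\quad G=B^{-1}N,\quad g=H(y^*-y_d),\quad r=\alpha M(u^*-u_d).
$$

Following Chen [3], $u^*$ is a *Karush–Kuhn–Tucker (KKT) point* if there are $s,t$ with

$$
g+Bs=0,\qquad r-N^Ts+t=0,\qquad t_{\mathcal A}\ge0,\quad t_{\mathcal I}=0. \tag{1.3}
$$

Let $\rho$ be the rank of the matrix $G_{\mathcal K}$ formed by the rows of $G$ indexed by $\mathcal K$, with $\rho=0$ if $\mathcal K=\emptyset$. Chen showed that $y(\cdot)$ is differentiable at $u^*$ exactly when $\rho=0$. The main result of [3], Theorems 3.2 and 3.3 there, states that if $\rho=0$, then $u^*$ is a local optimal solution if and only if it is a KKT point.

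Two kinds of conditions are known for $\rho>0$. The first is *strong stationarity*. It lets $E_{ii}$ take any value in $[0,1]$ for $i\in\mathcal K$ in (1.3), and it requires $s_{\mathcal K}\ge0$. It is necessary under the linear independence qualification [15, 9, 10], which here says that $G_{\mathcal K\mathcal I}$ has full row rank. Other qualifications are studied in [2]. In function space, strong stationarity was obtained without control constraints in [4], and with control constraints under a qualification in [14].

The second kind needs no qualification and treats each linear piece separately [13]. For a set $\mathcal J$ of indices, let $E^{\mathcal J}$ be the diagonal matrix with ones on $\mathcal J$ and zeros elsewhere, and let $B^{\mathcal J}=B+\Lambda E^{\mathcal J}$. The system for the piece $\mathcal J\subseteq\mathcal K$ is

$$
\begin{gathered}
g+B^{\mathcal J}s=\mu,\qquad r-N^Ts+t=0,\qquad t_{\mathcal A}\ge0,\quad t_{\mathcal I}=0,\\
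\mu_{\mathcal J}\ge0,\qquad \mu_{\mathcal K\setminus\mathcal J}\le0,\qquad \mu_i=0\ \ (i\notin\mathcal K).
\end{gathered}\tag{1.4}
$$

Local optimality is equivalent to the solvability of all $2^{|\mathcal K|}$ of these systems. For general piecewise smooth functions in abs-normal form, Tian and So [18] showed that testing first order minimality is co-NP-complete. That result does not say what happens for a fixed number of controls or for a discrete Laplacian.

In this paper we first determine exactly when (1.3) characterizes local optimality for all targets (Theorem 3.1). We then ask how far the hypothesis $\rho=0$ can be relaxed if (1.3) may be replaced by another linear system of polynomial size. The answers are as follows.

| Data | Exact system of polynomial size | Local optimality is co-NP-complete |
|---|---|---|
| $A$ symmetric positive definite | $\rho\le1$ (Theorem 3.2) | $\rho=m=2$ (Theorem 4.2) |
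| $A$ a Stieltjes matrix | $\rho\le2$ (Theorem 3.2) | $\rho=m=3$ (Theorem 4.2) |
| difference Laplacian, $N=I$ | $d=1$, every point (Theorem 3.3) | $d=2,3$ (Theorem 4.3) |

In the last row $\rho=|\mathcal K|$, so the result of [3] applies only when $y^*$ has no zero component. Theorem 3.3 removes this restriction for $d=1$. Theorem 4.3 also shows, with no complexity hypothesis, that no system of polynomial size can do so for $d=2,3$.

Our notation is as follows. We write $z^+=\max(0,z)$ and $z^-=\max(0,-z)$. Subscripted index sets select components, rows, or submatrices. The dual of a cone $\mathcal C$ is $\mathcal C^*=\{v\mid v^Tx\ge0\text{ for all }x\in\mathcal C\}$. An *interval* of indices is a possibly empty set of consecutive integers. Statements about running time refer to rational data in binary encoding.

## 2. Directional differentiability

In this section we study the linear pieces of $y(\cdot)$ that meet at $u^*$. The map

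$$
\psi(z)=Bz+\Lambda E^{\mathcal K}z^+
$$

is continuous and strongly monotone. Hence $\psi(z)=Nh$ has a unique solution $z(h)$ for each $h\in R^m$. It can be found by minimizing

$$
\tfrac12z^TBz+\tfrac12w^T\Lambda_{\mathcal K\mathcal K}w-z^TNh\quad\text{subject to}\quad w\ge z_{\mathcal K}.
$$

Convex quadratic programs can be solved exactly in polynomial time [12]. So $z(h)$, and likewise $y^*$, can be computed in polynomial time.

The *pattern* of $h$ is $\mathcal J(h)=\{i\in\mathcal K\mid z_i(h)>0\}$. For $\mathcal J\subseteq\mathcal K$, put $G^{\mathcal J}=(B^{\mathcal J})^{-1}N$ and

$$
T^{\mathcal J}=\{h\mid (G^{\mathcal J}h)_{\mathcal J}\ge0,\ (G^{\mathcal J}h)_{\mathcal K\setminus\mathcal J}\le0\}.
$$

By uniqueness, $z(h)=G^{\mathcal J}h$ on $T^{\mathcal J}$, and

$$
T^{\mathcal J}=\{h\mid z_{\mathcal J}(h)\ge0,\ z_{\mathcal K\setminus\mathcal J}(h)\le0\}. \tag{2.1}
$$

In particular, the polyhedral cones $T^{\mathcal J}$ cover $R^m$. Finally, set

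$$
T=\{h\mid h_{\mathcal A}\le0\},\qquad \mathcal C=\{(z(h),h)\mid h\in T\},\qquad \Phi(z,h)=g^Tz+r^Th.
$$

As the target varies, $\Phi$ runs through all linear functions on $R^n\times R^m$. The first lemma is the standard piecewise characterization; compare [13].

**LEMMA 2.1.** *Let $\mathfrak F$ be a family of subsets of $\mathcal K$ such that the cones $T^{\mathcal J}$, $\mathcal J\in\mathfrak F$, cover $R^m$. The following are equivalent:*

(i) *$u^*$ is a local optimal solution;*

(ii) *$u^*$ is a strict local optimal solution;*

(iii) *$\Phi\ge0$ on $\mathcal C$;*

(iv) *system (1.4) is solvable for every $\mathcal J\in\mathfrak F$.*

*Proof.* For small $z$ we have $(y^*+z)^+=(y^*)^++Ez+E^{\mathcal K}z^+$. Hence, for small $h$, $y(u^*+h)=y^*+z(h)$ and

$$
\theta(u^*+h)-\theta(u^*)=\Phi(z(h),h)+\tfrac12z(h)^THz(h)+\tfrac\alpha2h^TMh. \tag{2.2}
$$

For small $h$, the point $u^*+h$ is feasible exactly when $h\in T$. Since $z(\cdot)$ is positively homogeneous, (i)–(iii) are equivalent.

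By Farkas' lemma, (1.4) is solvable if and only if $\Phi\ge0$ on

$$
\{(z,h)\mid B^{\mathcal J}z=Nh,\ z_{\mathcal J}\ge0,\ z_{\mathcal K\setminus\mathcal J}\le0,\ h\in T\}.
$$

The union of these cones over $\mathcal J\in\mathfrak F$ is $\mathcal C$. ∎

The next lemma bounds the size of a covering family. The concavity used in its proof is a familiar consequence of the comparison principle; see [5] for the related theory of complementarity problems.

**LEMMA 2.2.** *If $\rho\le1$, there is a covering family $\mathfrak F$ with at most two members. If $\rho=2$ and $A$ is a Stieltjes matrix, there is one with at most $2|\mathcal K|$ members. In both cases it can be computed in polynomial time.*

*Proof.* If $G_{\mathcal K}h'=0$, substitution shows that $z(h+h')=z(h)+Gh'$, so $z_{\mathcal K}(h+h')=z_{\mathcal K}(h)$. By (2.1), it suffices to cover a subspace complementary to $\ker G_{\mathcal K}$. For $\rho=0$, take $\mathfrak F=\{\emptyset\}$. For $\rho=1$, choose $h^1$ with $G_{\mathcal K}h^1\ne0$ and take the patterns of $h^1$ and $-h^1$.

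Let $\rho=2$ and let $A$ be a Stieltjes matrix. Each $B^{\mathcal J}$ is then a Stieltjes matrix and has a nonnegative inverse. Since $B^{\mathcal J}z(h)\le\psi(z(h))=Nh$, we get $z(h)\le G^{\mathcal J}h$, with equality for $\mathcal J=\mathcal J(h)$. So each $z_i(\cdot)$ is a minimum of linear functions.

Let $h^1,h^2$ span a complement of $\ker G_{\mathcal K}$, and let $S$ be the boundary of the parallelogram with vertices $\pm h^1\pm h^2$. The set $\{h\mid z_i(h)>0\}$ is a convex cone that does not contain $0$. It therefore meets $S$ in a connected set. Thus, on one circuit of $S$, each index enters the pattern at most once and leaves it at most once. Any cyclically ordered finite subset of $S$ therefore has at most $2|\mathcal K|$ consecutive pairs with different patterns. In particular, at most $2|\mathcal K|$ patterns occur on $S$.

It remains to find enough of them. Parametrize a side of $S$ by $[0,1]$. The points with pattern $\mathcal J$ are given by

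$$
(G^{\mathcal J}h)_{\mathcal J}>0,\qquad (G^{\mathcal J}h)_{\mathcal K\setminus\mathcal J}\le0,
$$

so they form a segment. By Cramer's rule, its end points are rational numbers whose encoding length is polynomially bounded, uniformly in $\mathcal J$. We can thus compute a polynomially bounded integer $l$ such that each of these segments is empty, is a point, or is longer than $2^{-l}$.

Starting from $[0,1]$, bisect every subinterval whose end points have different patterns, down to depth $l$. At most $2|\mathcal K|$ subintervals are bisected at each depth. The pattern is constant on a subinterval whose end points have the same pattern. Hence the procedure finds the pattern of every multiple of $2^{-l}$, and so every pattern that occupies a segment of positive length.

The cones $T^{\mathcal J}$ of the patterns found on the four sides contain all but finitely many points of $S$. Being closed, they contain $S$, and hence the plane spanned by $h^1,h^2$. ∎

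We now turn to one-dimensional problems, where $\rho$ may be as large as $n$.

**Assumption 2.1.** $A$ is a tridiagonal Stieltjes matrix, and the columns of $N$ are positive multiples of distinct columns of the identity matrix.

This covers three-point differences and lumped linear elements on any mesh of an interval, with controls at any set of nodes. Call a node *free* if it carries a control from $\mathcal I$, *active* if it carries a control from $\mathcal A$, and *uncontrolled* otherwise. Then $Z=\{z(h)\mid h\in T\}$ is the set of all $z$ satisfying

$$
\psi_i(z)\le0\ \text{ at active nodes},\qquad \psi_i(z)=0\ \text{ at uncontrolled nodes}. \tag{2.3}
$$

Let $j_1<\dots<j_l$ be the free nodes, and put $j_0=0$ and $j_{l+1}=n+1$. For $0\le k\le l$, define the block $\mathcal B_k$ and its interior by

$$
\mathcal B_k=\{i\mid j_k\le i\le j_{k+1},\ 1\le i\le n\},\qquad \mathcal B_k^\circ=\{i\mid j_k<i<j_{k+1}\}.
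$$

The conditions (2.3) with $i\in\mathcal B_k^\circ$ involve only $z_{\mathcal B_k}$. Let $Z_k\subseteq R^{\mathcal B_k}$ be the cone they define. Then $z\in Z$ if and only if $z_{\mathcal B_k}\in Z_k$ for all $k$.

**LEMMA 2.3.** *Let Assumption 2.1 hold.*

(i) *Any values at the free nodes of $\mathcal B_k$ can be extended to a vector in $Z_k$.*

(ii) *For $z\in Z_k$, the set $\{i\in\mathcal B_k\mid z_i\le0\}$ is an interval.*

*Proof.* (i) The equations $\psi_i(z)=0$, $i\in\mathcal B_k^\circ$, form a continuous strongly monotone system in the interior unknowns. Hence they have a solution.

(ii) Otherwise there is a nonempty interval $\mathcal P\subseteq\mathcal B_k^\circ$ such that $z_{\mathcal P}>0$ and $z\le0$ at both nodes adjacent to $\mathcal P$. The off-diagonal entries of $A$ are nonpositive, so

$$
A_{\mathcal P\mathcal P}z_{\mathcal P}\le\psi_{\mathcal P}(z)\le0 .
$$

This gives $z_{\mathcal P}^TA_{\mathcal P\mathcal P}z_{\mathcal P}\le0$, contradicting positive definiteness. ∎

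## 3. First order conditions

We begin with the exact range of validity of the KKT conditions.

**THEOREM 3.1.** *For $u^*\le b$, the following are equivalent:*

(i) *$G_{\mathcal K\mathcal I}=0$ and $G_{\mathcal K\mathcal A}\ge0$ entrywise;*

(ii) *for every target, if $u^*$ is a KKT point, then it is a local optimal solution;*

(iii) *for every target, if $u^*$ is a local optimal solution, then it is a KKT point.*

*Proof.* Let $\mathcal L=\{(Gh,h)\mid h\in T\}$. Eliminating $s$ from (1.3) gives $t=-(G^Tg+r)$. So $u^*$ is a KKT point if and only if $(g,r)\in\mathcal L^*$. By Lemma 2.1, it is locally optimal if and only if $(g,r)\in\mathcal C^*$.

We have $z(h)=Gh$ exactly when $G_{\mathcal K}h\le0$. Condition (i) says that this inequality holds on $T$. Hence (i) is equivalent to $\mathcal C=\mathcal L$, and it implies (ii) and (iii).

If (ii) holds, then $\mathcal C\subseteq\mathcal L^{**}=\mathcal L$. Both sets are graphs over $T$, so they are equal.

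If (iii) holds, then $\mathcal L\subseteq\mathcal C^{**}$. Since $\mathcal C$ is a finite union of polyhedral cones, each $(Gh,h)\in\mathcal L$ is a finite sum of points of $\mathcal C$. The linear map $(z,h)\mapsto Nh-Bz$ vanishes on $\mathcal L$ and equals $\Lambda E^{\mathcal K}z^+\ge0$ on $\mathcal C$. So every summand has $z_{\mathcal K}\le0$. Therefore $G_{\mathcal K}h\le0$ on $T$, which is (i). ∎

When (i) fails, system (1.3) must be replaced. The next theorem does this for small rank.

**THEOREM 3.2.** *Suppose that $\rho\le1$, or that $\rho=2$ and $A$ is a Stieltjes matrix. Then there is a family $\mathfrak F$ of at most $2$, respectively $2|\mathcal K|$, subsets of $\mathcal K$ with the following property. For every target, $u^*$ is a local optimal solution if and only if (1.4) is solvable for each $\mathcal J\in\mathfrak F$, and it is then strict. The family can be found, and local optimality decided, in polynomial time.*

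*Proof.* Apply Lemma 2.1 to the family in Lemma 2.2. Each system (1.4) is a linear feasibility problem. ∎

Since $\rho\le m$, the theorem applies at every feasible point of a problem with a Stieltjes matrix and two controls, in any space dimension.

Under Assumption 2.1 a small covering family need not exist. For instance, all $2^{|\mathcal K|}$ pieces occur when $N=I$. We therefore use multipliers of another kind, which divide the derivative of $\theta$ among the blocks. Put

$$
\hat r=N(N^TN)^{-1}r,\qquad c=g+B\hat r,\qquad \gamma=\Lambda E^{\mathcal K}\hat r .
$$

Let $\mathfrak F_k$ be the family of sets $\mathcal J\subseteq\mathcal B_k$ for which $\mathcal B_k\setminus\mathcal J$ is an interval.

**THEOREM 3.3.** *Let Assumption 2.1 hold, and let $u^*\le b$ be arbitrary. Then $u^*$ is a local optimal solution if and only if there are vectors $c^k,\gamma^k\in R^n$ supported in $\mathcal B_k$ and $t^{k,\mathcal J}\in R^n$ supported in $\mathcal B_k^\circ$ such that*

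$$
\sum_{k=0}^lc^k=c,\qquad \sum_{k=0}^l\gamma^k=\gamma, \tag{3.1}
$$

*and, for $0\le k\le l$ and $\mathcal J\in\mathfrak F_k$,*

$$
\begin{gathered}
\bigl(c^k+E^{\mathcal J}\gamma^k+B^{\mathcal J\cap\mathcal K}t^{k,\mathcal J}\bigr)_i\ \begin{cases}\ge0,& i\in\mathcal J,\\ \le0,& i\in\mathcal B_k\setminus\mathcal J,\end{cases}\\
t_i^{k,\mathcal J}\ge0\ \text{ at active nodes } i.
\end{gathered}\tag{3.2}
$$

*The solution $u^*$ is then strict. System (3.1)–(3.2) is linear and has $O(n^3)$ unknowns and constraints, so local optimality can be decided in polynomial time.*

*Proof.* On $\mathcal C$ we have $r^Th=\hat r^TNh=\hat r^T\psi(z)$. Hence

$$
\Phi(z,h)=\sum_{i=1}^n\phi_i(z_i)=:\phi(z),\qquad \phi_i(\zeta)=c_i\zeta+\gamma_i\zeta^+ .
$$

By Lemma 2.1, local optimality means that $\phi\ge0$ on $Z$.

We first interpret (3.2). By Lemma 2.3(ii), $Z_k$ is the union over $\mathcal J\in\mathfrak F_k$ of the cones

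$$
\{z\in Z_k\mid z_{\mathcal J}\ge0,\ z_{\mathcal B_k\setminus\mathcal J}\le0\}.
$$

Under these sign conditions, $z^+=E^{\mathcal J}z$ on $\mathcal B_k$ and $\psi_i(z)=(B^{\mathcal J\cap\mathcal K}z)_i$ for $i\in\mathcal B_k^\circ$. Farkas' lemma shows that, for given $c^k$ and $\gamma^k$, system (3.2) is solvable for all $\mathcal J\in\mathfrak F_k$ if and only if

$$
(c^k)^Tz+(\gamma^k)^Tz^+\ge0\quad\text{for all }z\in Z_k. \tag{3.3}
$$

If (3.1) and (3.3) hold, summation over $k$ gives $\phi\ge0$ on $Z$. This proves sufficiency.

Conversely, suppose that $\phi\ge0$ on $Z$. For $1\le k\le l$, define

$$
V_k(\zeta)=\inf\Bigl\{\sum_{i\le j_k}\phi_i(z_i)\ \Big|\ z\in Z,\ z_{j_k}=\zeta\Bigr\}.
$$

By Lemma 2.3(i), there is $\bar z\in Z$ with $\bar z_{j_k}=\zeta$, so $V_k(\zeta)<\infty$. No condition in (2.3) involves nodes on both sides of $j_k$. Hence a competitor $z$ stays in $Z$ when its components beyond $j_k$ are replaced by those of $\bar z$. It follows that

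$$
V_k(\zeta)\ge-\sum_{i>j_k}\phi_i(\bar z_i).
$$

Thus $V_k$ is a finite, positively homogeneous function of one variable. It is therefore a linear combination of $\zeta$ and $\zeta^+$.

We may now define $c^k$ and $\gamma^k$ by

$$
(c^k)^Tz+(\gamma^k)^Tz^+=V_k(z_{j_k})+\sum_{i\in\mathcal B_k,\ i>j_k}\phi_i(z_i)-V_{k+1}(z_{j_{k+1}}), \tag{3.4}
$$

where the terms with $V_0$ and $V_{l+1}$ are zero. The right-hand sides sum to $\phi(z)$ for all $z\in R^n$, so (3.1) holds.

Let $z\in Z_k$ and $\epsilon>0$. If $k\ge1$, extend $z$ to the left by a competitor that is within $\epsilon$ of $V_k(z_{j_k})$. Extend it to the right by Lemma 2.3(i). The resulting vector lies in $Z$. Its partial sum up to $j_{k+1}$ is at least $V_{k+1}(z_{j_{k+1}})$ if $k<l$, and its full sum is nonnegative if $k=l$. So (3.4) is at least $-\epsilon$, which proves (3.3).

Finally, $|\mathfrak F_k|=O(|\mathcal B_k|^2)$, each system (3.2) has size $O(|\mathcal B_k|)$, and $\sum_k|\mathcal B_k|\le2n$. ∎

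The following example shows a solution that Theorem 3.3 certifies and that neither (1.3) nor strong stationarity detects.

*Example* 3.1. Let $n=m=3$, $A=\operatorname{tridiag}(-1,2,-1)$, $D=N=H=M=I$, $\alpha=\lambda=1$, and

$$
b=(1,0,1)^T,\qquad y_d=(8,-9,5)^T,\qquad u_d=(-2,3,-1)^T,\qquad u^*=0.
$$

Then

$$
\phi(z)=|z_1|-3z_2^++z_3^+,\qquad Z=\{z\mid 2z_2+z_2^+\le z_1+z_3\}.
$$

On $Z$ we have $3z_2^+\le z_1^++z_3^+$. So $u^*$ is a local optimal solution and (3.1)–(3.2) is solvable.

Now consider (1.3) with $E_{11}$ replaced by $w\in[0,1]$. It forces $s_1=2$, $s_2=2w-4$, and $t_2=2w-1$. For $w=0$ we get $t_2<0$, so $u^*$ is not a KKT point. For every $w$ we get $s_2<0$, so $u^*$ is not strongly stationary.

## 4. Sharpness

In this section we show that the bounds on the rank in Theorem 3.2 and on the dimension in Theorem 3.3 cannot be raised. We fix rational $\alpha,\lambda>0$.

Deciding local optimality in (1.2) belongs to co-NP. Indeed, by Lemma 2.1, a set $\mathcal J$ for which (1.4) is unsolvable certifies that $u^*$ is not locally optimal, and this can be checked by linear programming. For hardness we use the NP-completeness of the vertex cover problem and of the unweighted maximum cut problem [8]. All our instances have $b\ge0$, $u^*=0$, and $y^*=0$. Thus $\mathcal K=\{1,\dots,n\}$, $B=A$, and $z(h)=y(h)$.

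The first lemma approximates a triangular recursion by a state equation with a symmetric matrix. Here and in Theorem 4.2, $\|\cdot\|$ is the maximum norm.

**LEMMA 4.1.** *Let $L$ be a strictly lower triangular integer $n\times n$ matrix, let $P$ be an integer $n\times m$ matrix, and define $v(h)$ recursively by*

$$
v=(Lv+Ph)^+. \tag{4.1}
$$

*For rational $\eta\in(0,1]$, one can construct in polynomial time matrices $A,D,N$ as in (1.2) such that $\|y(h)+v(h)\|\le\eta\|h\|$ for all $h$. If $L\ge0$, then $A$ is a Stieltjes matrix.*

*Proof.* Let $\beta=2+\sum|L_{ij}|+\sum|P_{ij}|$ and $\epsilon=\eta/(12\beta^{2n})$. With $\Delta=\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^n)$, put

$$
A=\Delta-\Delta L-L^T\Delta,\qquad \lambda D=(\epsilon^{-1}-1)\Delta,\qquad N=-\Delta P.
$$

These matrices have polynomial encoding length. The matrix $\Delta^{-1/2}A\Delta^{-1/2}$ has unit diagonal, and its off-diagonal absolute row sums are at most $\beta\sqrt\epsilon<1$. So $A$ is positive definite. Its off-diagonal entries are nonpositive if $L\ge0$.

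Let $x=-y(h)$ and $U=\Delta^{-1}L^T\Delta$. Then $\|U\|\le\epsilon\beta$, and the state equation reads

$$
x^+-\epsilon^{-1}x^-=w,\qquad w:=Lx+Ux+Ph.
$$

Hence $x=w^+-\epsilon w^-=(Lx+Ph)^++e$, where

$$
\|e\|\le\|Ux\|+\epsilon\|w\|\le3\epsilon\beta(\|x\|+\|h\|).
$$

Induction over the rows gives $\|v\|\le\beta^n\|h\|$ and $\|x-v\|\le\beta^{n-1}\|e\|$. Therefore

$$
\|x-v\|\le3\epsilon\beta^n\bigl(\|x-v\|+2\beta^n\|h\|\bigr).
$$

Since $3\epsilon\beta^n\le\frac12$, we obtain $\|x-v\|\le12\epsilon\beta^{2n}\|h\|=\eta\|h\|$. ∎

To encode many binary choices in few controls we iterate a folding map. For two controls this is the tent map, a well-known source of exponentially many linear pieces [17]. A related hardness result for global optimality in bilevel linear programs with one upper-level variable is given in [16]. The tent map needs negative entries in $L$. For Stieltjes matrices we replace it by a fold of the plane whose components are convex and nondecreasing.

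**THEOREM 4.2.** *Deciding whether a given KKT point of (1.2) with $\mathcal A=\emptyset$ is a local optimal solution is co-NP-complete in each of the following cases:*

(i) *$\rho=m=2$;*

(ii) *$\rho=m=3$ and $A$ is a Stieltjes matrix.*

*Proof.* Take a graph with vertices $1,\dots,k$ and edge set $\mathcal E$, and an integer $\kappa$ with $0\le\kappa<k$. We construct an instance in which $0$ is locally optimal exactly when there is no vertex cover of size at most $\kappa$.

*Step 1: folding.* Write $\sigma=h_m$. Define functions $f_j,\tilde f_j$ of $h$ by

$$
f_1=h_1,\qquad f_{j+1}=4(f_j^++\tilde f_j^+)-2\sigma,
$$

together with

$$
\tilde f_j=-f_j\quad\text{in case (i)},\qquad\qquad \tilde f_1=h_2,\quad \tilde f_{j+1}=4(f_j+\tilde f_j)\quad\text{in case (ii)}.
$$

Put $a_j=4f_j^+$. We claim that for every $\mathcal V\subseteq\{1,\dots,k\}$ there is $h$ with

$$
\sigma=\|h\|=1,\qquad a_j\ge1\ \ (j\in\mathcal V),\qquad a_j=0\ \ (j\notin\mathcal V,\ j\le k). \tag{4.2}
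$$

To see this, set $\sigma=1$ and work backward from $f_{k+1}=\tilde f_{k+1}=0$. Given $f_{j+1},\tilde f_{j+1}\in[-1,1]$, let $\xi=(f_{j+1}+2)/4\in[\frac14,\frac34]$. Let $\xi'=-\xi$ in case (i) and $\xi'=\tilde f_{j+1}/4-\xi$ in case (ii). Then $\xi'\in[-1,0]$. Both $(\xi,\xi')$ and $(\xi',\xi)$ are values of $(f_j,\tilde f_j)$ that satisfy the recursion. Choose the first if $j\in\mathcal V$ and the second otherwise. This proves (4.2).

*Step 2: the vertex cover.* Let $\pi=\bigl(\sum_{j<m}|h_j|-2\sigma\bigr)^+$ and

$$
F(h)=\sum_{j=1}^k\min(4a_j,\sigma)+2k\sum_{\{i,j\}\in\mathcal E}(\sigma-a_i-a_j)^+-(\kappa+\tfrac12)\sigma+k\pi .
$$

If $\mathcal V$ is a cover of size at most $\kappa$, the point (4.2) gives $F(h)\le-\frac12$.

Suppose that no such cover exists. We show that

$$
F(h)\ge\tfrac14\|h\|\quad\text{for all }h. \tag{4.3}
$$

For $\sigma\ge0$ both sums are nonnegative. If $\{j\mid4a_j\ge\sigma\}$ is a cover, the first sum is at least $(\kappa+1)\sigma$. Otherwise some edge has $a_i+a_j<\sigma/2$, and the second term is at least $k\sigma\ge(\kappa+1)\sigma$. In either case

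$$
F\ge\sigma/2+\pi\ge(2\sigma+\pi)/4\ge\|h\|/4 .
$$

For $\sigma<0$ the first sum equals $k\sigma$, so $F\ge k\sigma+k\pi=k\sum_{j\le m}|h_j|$. This proves (4.3).

*Step 3: the state equation.* Let $v(h)$ list, in this order, the functions

$$
f_1^+,\tilde f_1^+,\dots,f_k^+,\tilde f_k^+,\quad (4a_j-\sigma)^+,\quad (a_i+a_j-\sigma)^+,\quad (\pm h_j)^+,\quad \pi .
$$

They satisfy a recursion (4.1) of polynomial encoding length. In case (ii), induction shows that $f_j$ and $\tilde f_j$ are linear functions of $h$ plus nonnegative combinations of earlier components of $v$. Hence $L\ge0$ in that case.

The identities $\min(a,\sigma)=a-(a-\sigma)^+$ and $(-a)^+=a^+-a$ give a representation $F(h)=p^Tv(h)+p_0^Th$. Apply Lemma 4.1 with $\eta=1/(8+8\sum|p_i|)$, take $b=(1,\dots,1)^T$, and put

$$
\Phi_0(z,h)=-p^Tz+p_0^Th .
$$

Then $|\Phi_0(z(h),h)-F(h)|\le\|h\|/8$. By Step 2, $\Phi_0\ge0$ on $\mathcal C$ if and only if there is no cover of size at most $\kappa$.

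*Step 4: the KKT conditions.* Add $2m$ uncoupled states with equations $z_{j,\pm}+z_{j,\pm}^+=\pm h_j$. This preserves the Stieltjes property and gives $\rho=\operatorname{rank}N=m$. For the enlarged system, let $w=Nh-Az$ and define the linear functions

$$
\chi_j(z,h)=h_j-2w_{j,+}+2w_{j,-}.
$$

On $\mathcal C$ we have $w_{j,\pm}=(\pm h_j)^+/2$, so $\chi_j=0$ there. At the points $(Gh,h)$ we have $w=0$, so $\chi_j=h_j$.

Write $\Phi_0(Gh,h)=\sum_j\tau_jh_j$. Take $H$ and $M$ to be identity matrices, and choose the target so that $\Phi=\Phi_0-\sum_j\tau_j\chi_j$. Then $G^Tg+r=0$, so $0$ is a KKT point. Also $\Phi=\Phi_0$ on $\mathcal C$. Lemma 2.1 completes the proof. ∎

Next we consider the standard discretization of (1.1) on $(0,1)^d$. The nodes are $\{1,\dots,\nu\}^d$, the mesh width is $\delta=1/(\nu+1)$, and

$$
(Az)_i=\delta^{-2}\Bigl(2d\,z_i-\sum_{j\text{ adjacent to }i}z_j\Bigr),\qquad D=N=H=M=I. \tag{4.4}
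$$

A *linear multiplier system* at $u^*$ is a finite system of linear equations and nonstrict linear inequalities in the target and in any number of further unknowns. It is *exact* if it is solvable for precisely those targets for which $u^*$ is locally optimal. Theorems 3.2 and 3.3 provide exact systems.

The cut polytope $\mathrm{CUT}_k$ is the convex hull of the vectors $(|x_p-x_q|)_{p<q}$ with $x\in\{0,1\}^k$. We use the fact that every linear system whose solution set projects onto $\mathrm{CUT}_k$ has at least $1.5^{k-1}$ inequalities. Indeed, $\mathrm{CUT}_k$ is linearly isomorphic to the correlation polytope of order $k-1$ [6], for which this bound is due to Kaibel and Weltge [11]. The first exponential bound was proved in [7].

**THEOREM 4.3.** *Let $d\in\{2,3\}$ and $\nu\ge7$, and let the matrices be given by (4.4). There is $b\in\{0,1\}^n$, depending only on $d$ and $\nu$, such that the following hold at $u^*=0$.*

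(i) *Every exact linear multiplier system has at least $1.5^{\lfloor(\nu-5)/2\rfloor}-1$ inequalities.*

(ii) *Given the grid and the target, deciding local optimality is co-NP-complete, even for targets whose numerators and denominators are bounded by a polynomial in $\nu$.*

*Proof.* Let $k=\lfloor(\nu-3)/2\rfloor$ and $\ell=k+2$. Call $a=(a_0,(a_{pq})_{p<q\le k})$ *valid* if

$$
a_0+\sum_{p<q\le k}a_{pq}|x_p-x_q|\ge0\quad\text{for all }x\in\{0,1\}^k .
$$

*Step 1: homogenization.* For a real parameter $P$ and $x\in R^\ell$, let

$$
\begin{aligned}
F(x)={}&a_0|x_{k+1}-x_{k+2}|+\sum_{p<q\le k}a_{pq}|x_p-x_q|\\
&+P\sum_{p\le k}\bigl(|x_p-x_{k+1}|+|x_p-x_{k+2}|-|x_{k+1}-x_{k+2}|\bigr).
\end{aligned}
$$

Write $F(x)=\sum_{p<q\le\ell}\omega_{pq}|x_p-x_q|$, with $\omega$ linear in $(a,P)$. On binary vectors with $x_{k+1}\ne x_{k+2}$, the last sum vanishes. So $F\ge0$ implies that $a$ is valid, whatever $P$ is.

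Conversely, let $a$ be valid and $P\ge\sum|a_{pq}|$. On a binary vector with $x_{k+1}=x_{k+2}$, either all entries agree and $F=0$, or the last sum is at least $2$. Hence $F\ge0$ on $\{0,1\}^\ell$. For real $x$ we have $F(x)=\int_RF(x^\tau)\,d\tau$, where $x^\tau$ is the indicator vector of $\{p\mid x_p>\tau\}$. So $F\ge0$ on $R^\ell$.

*Step 2: a checkerboard of active nodes.* We work in the grid if $d=2$, and in one fixed plane of the grid if $d=3$. Define the nodes

$$
\begin{aligned}
v(p,q)&=(p+q-1,\ p-q+\ell), && 1\le p,q\le\ell,\\
e(p,q)&=(p+q,\ p-q+\ell), && 1\le p,q<\ell .
\end{aligned}
$$

They are distinct, and they lie in the grid because $2\ell-1\le\nu$. The neighbors of $e(p,q)$ in the plane are $v(p,q)$, $v(p+1,q)$, $v(p,q+1)$, and $v(p+1,q+1)$.

Let $b=0$ at the nodes $e(p,q)$ and $b=1$ elsewhere, so that $\mathcal A$ consists of the nodes $e(p,q)$. Let $\mathcal O$ consist of all nodes except the $v(p,q)$ with $p\ne q$. With a second real parameter $Q$, define on $\mathcal C$

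$$
\Pi=-\sum_{i\in\mathcal A}h_i+(6+\lambda)\sum_{i\in\mathcal O}|z_i|,\qquad
\Phi=\sum_{p<q\le\ell}\omega_{pq}|z_{v(p,q)}|+Q\,\Pi. \tag{4.5}
$$

On $\mathcal C$ we have $\Pi\ge0$ and $|z_i|=2\lambda^{-1}(h-Az)_i-z_i$. So (4.5) is the restriction of a linear function of $(z,h)$. It corresponds to a target that depends linearly on $(a,P,Q)$.

*Step 3: local optimality implies validity.* Given $x\in R^\ell$, put

$$
z_{v(p,q)}=(-1)^{p+q}(x_p-x_q),
$$

let $z=0$ at all other nodes, and let $h=Az+\lambda z^+$. The values at the neighbors of each $e(p,q)$ sum to zero. Hence $h_{\mathcal A}=0$, $(z,h)\in\mathcal C$, $\Pi=0$, and $\Phi=F(x)$. So if $0$ is locally optimal for some real $P$ and $Q$, then $a$ is valid.

*Step 4: validity implies local optimality.* Let $(z,h)\in\mathcal C$. Put $X_{pq}=(-1)^{p+q}z_{v(p,q)}$ and

$$
Y_{pq}=X_{pq}-X_{p+1,q}-X_{p,q+1}+X_{p+1,q+1}.
$$

Up to sign, $Y_{pq}$ is the sum of $z$ over the four neighbors of $e=e(p,q)$ in the plane. The state equation at $e$ gives

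$$
|Y_{pq}|\le-h_e+(6+\lambda)|z_e|+\sum_j|z_j|,
$$

where $j$ runs over the neighbors of $e$ outside the plane. Each such $j$ is adjacent to only one node of the plane. Consequently,

$$
\sum_{p,q}|Y_{pq}|+\sum_q|X_{qq}|\le\Pi .
$$

Let $x_p=X_{p1}$. For $p<q$, telescoping gives

$$
X_{pq}-(x_p-x_q)=X_{qq}-\sum_{p'=p}^{q-1}\ \sum_{q'=1}^{q-1}Y_{p'q'} .
$$

The right-hand side has absolute value at most $\Pi$. Hence

$$
\Phi\ge F(x)+\Bigl(Q-\sum|\omega_{pq}|\Bigr)\Pi .
$$

By Step 1 and Lemma 2.1, if $a$ is valid, $P=\sum|a_{pq}|$, and $Q=\sum|\omega_{pq}|$, then $0$ is locally optimal.

*Step 5: proof of* (ii). Given a graph on $k$ vertices and an integer $0\le\kappa\le k^2$, take $\nu=2k+3$ and $a_0=\kappa$. Let $a_{pq}=-1$ on edges and $a_{pq}=0$ otherwise, and choose $P,Q$ as in Step 4. Then $0$ is locally optimal if and only if no cut has more than $\kappa$ edges. All numerators and denominators are polynomially bounded.

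*Step 6: proof of* (i). Take an exact system with $\iota$ inequalities, and substitute the target of Step 2. This gives a feasible system

$$
Sw\ge o,\qquad S'w=o'
$$

with $\iota$ inequalities, in unknowns $w=(a,P,Q,\dots)$. By Steps 3 and 4, the projection of its solution set to $a$ is the set of valid vectors.

A point $\xi$ lies in $\mathrm{CUT}_k$ if and only if $a_0+\sum a_{pq}\xi_{pq}\ge0$ for all valid $a$. By linear programming duality, this holds if and only if there are $\mu,\mu'$ with

$$
S^T\mu+S'^T\mu'=(1,\xi,0),\qquad \mu\ge0,\qquad o^T\mu+o'^T\mu'\ge0 .
$$

This system has $\iota+1$ inequalities and projects onto $\mathrm{CUT}_k$. Hence $\iota+1\ge1.5^{k-1}$. ∎

The same instances show that finding a local solution is hard. The argument along rays follows the idea of Ahmadi and Zhang [1] for quadratic programs.

**COROLLARY 4.4.** *Computing any local optimal solution of (1.2) is NP-hard in each of the following classes: $m=2$; $m=3$ with a Stieltjes matrix $A$; and (4.4) with $d=2$ or $d=3$.*

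*Proof.* In the instances above, $y(\cdot)=z(\cdot)$, so (2.2) holds for all $h$. Suppose that $0$ is locally optimal and that $u\ne0$ is feasible. Then $u\in T$, the segment from $0$ to $u$ is feasible, and $\theta(\tau u)$ is strictly increasing for $\tau\in[0,1]$. So $u$ is not locally optimal. Thus a computed local optimal solution equals $0$ if and only if $0$ is locally optimal. ∎

## 5. Final remarks

Theorem 3.1 replaces the differentiability hypothesis of [3] by the weakest one under which the KKT conditions characterize local optimality for all targets. Theorems 3.2 and 3.3 give necessary and sufficient first order conditions of polynomial size for small rank and under Assumption 2.1, including at points where the linear independence qualification fails. By Theorem 4.2, the rank bounds cannot be raised in a polynomial time test unless P = NP. By Theorem 4.3, an exact linear system of polynomial size does not exist at all points in two or three dimensions.

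Two questions remain open. The matrices in Theorem 4.2 are badly scaled, and we do not know the complexity for the Laplacian in (4.4) with $D=I$ and a fixed number $m\ge3$ of controls. Also, the points constructed in Theorem 4.3 need not satisfy (1.3), and we do not know whether part (ii) of that theorem remains true for KKT points.
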